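# Exact Worst-case Regret of Greedy Policies in Bandits with Imperfect Context Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual bandit with imperfect observations, arms are chosen from noisy linear measurements of their contexts. For $N$ arms and $d$-dimensional Gaussian measurements, Park and Faradonbeh bounded the regret of the Greedy policy by $O(Nd^{3/2}\log^{7/2}(NdT/\delta))$ with failure probability $\delta$. We first reduce this to $O\big(\sqrt{\log N}\,[d\log(1+T\log N)+\log(2/\delta)]\big)$, uniformly in time. We then find the exact leading constants for $\delta=T^{-c}$. For every $c>0$, the local minimax $(1-\delta)$-quantile of the regret is asymptotic to
$$\kappa\Big(\sqrt{(d-1)\log T}+\sqrt{2\log(1/\delta)}\Big)^2,$$
with an explicit $\kappa$. The least-squares Greedy policy has a strictly larger constant, which we compute, while a Greedy policy with polynomially weighted samples attains the optimal one. The formulas for these two policies hold for the total regret when $c/(d-1)$ is below an explicit threshold, and for all $c$ after a burn-in that is slightly longer than logarithmic.

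## 1 Introduction

Contextual bandits model repeated choices among options whose features change over time. When the features are measured by imperfect sensors, the agent must learn from the measurements alone. In applications such as healthcare, a guarantee should also cover all but a very small fraction of the runs. This paper determines the price of such a guarantee.

We use the model of Park and Faradonbeh [1]. At time $t$, arm $i\in\{1,\dots,N\}$ has a hidden context $x_i(t)\sim\mathcal N(0,\Sigma_x)$. Its output $y_i(t)\in\mathbb R^d$ and its reward are
$$y_i(t)=Ax_i(t)+\zeta_i(t),\qquad r_i(t)=x_i(t)^\top\mu_*+\psi_i(t),\tag{1}$$
where $\zeta_i(t)\sim\mathcal N(0,\Sigma_y)$ and $\psi_i(t)\sim\mathcal N(0,\gamma_r^2)$. All contexts and noises are independent and nondegenerate. The agent sees the $N$ outputs, selects an arm $a(t)$, and receives its reward.

Random contexts are known to make exploration unnecessary in many problems [3, 4]. For (1), the main theorem of [1] bounds the regret of the Greedy policy by a multiple of $Nd^{3/2}\log^{5/2}(NdT/\delta)\log(dT/\delta)$, with probability $1-4\delta$. Later work gives poly-logarithmic bounds for Thompson sampling under partial observations [2], and for the expected regret of Greedy under local anti-concentration [5]. Singhvi, Zou and Bhattacharjee [6] compute the Bayes regret for Gaussian contexts when $T$ is proportional to $d$, and show that Greedy is first-order optimal there. Regret tails and minimax quantiles have been studied for other bandit models [7, 8, 9]. These results do not determine how the regret in (1) depends on $\delta$.

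We prove three theorems. Theorem 1 improves the bound of [1] in each of $N$, $d$, $T$ and $\delta$. Theorem 2 gives the exact asymptotic quantiles of a family of Greedy policies. Theorem 3 gives a matching lower bound for all policies. In particular, the optimality of least squares on average does not extend to high confidence levels.

Several ingredients are classical. Our potential function combines the least-squares recursion of Lai and Wei [13] with self-normalization as in [14]. The large deviations of quadratic functionals of Gaussian processes are due to Bryc and Dembo [12], and we rederive the case we need. The idea that least squares is not the best estimator for a risk-sensitive criterion comes from $H^\infty$ filtering [10, 11]. The new work is to control the adaptive bandit process on events of polynomially small probability without losing constants, and to construct a change of measure that is sharp against every policy.

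Section 2 formulates the problem and Section 3 presents the policy. Section 4 contains the results, Section 5 evaluates the constants, and Section 6 concludes. The lemmas are proved in the Appendices.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1(\cdot)$ for the indicator, and $Z$ for a standard normal variable. The letter $C$ denotes constants that may change between lines and may depend on all fixed parameters, but not on $t$ or $T$.

## 2 Problem Formulation

Let $S_y=A\Sigma_xA^\top+\Sigma_y$. Gaussian conditioning gives
$$y_i(t)\sim\mathcal N(0,S_y),\qquad r_i(t)\mid y_i(t)\sim\mathcal N\big(y_i(t)^\top\eta_*,\gamma^2\big),\tag{2}$$
where $\eta_*=S_y^{-1}A\Sigma_x\mu_*$ and $\gamma^2=\mu_*^\top\Sigma_x\mu_*+\gamma_r^2-\eta_*^\top S_y\eta_*$. As in [1], the benchmark knows $\eta_*$ but sees only the outputs:
$$\mathrm{Regret}(t_0,T)=\sum_{t=t_0}^T\Big(\max_i y_i(t)^\top\eta_*-y_{a(t)}(t)^\top\eta_*\Big),\qquad \mathrm{Regret}(T)=\mathrm{Regret}(1,T).$$
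The best bound on a random variable $X$ that holds with probability $1-\delta$ is its quantile
$$Q_\delta(X)=\inf\{x:\mathbb P(X>x)\le\delta\}.$$

We assume $N\ge2$, $d\ge2$ and $\eta_*\ne0$. Let $M$ be the maximum of $N$ independent standard normal variables. Its mean $m_N$ is of order $\sqrt{\log N}$ and satisfies $\pi^{-1/2}\le m_N\le\sqrt{2\log N}$. Define
$$k=d-1,\qquad \rho=\frac{\|S_y^{1/2}\eta_*\|}{\gamma},\qquad \kappa=\frac{m_N\gamma}{2\rho},\qquad \lambda_0=\frac1{120(1+\rho^2)}.$$

For the lower bound, we vary the parameter $\eta$ of (2) near $\eta_*$, keeping $S_y$ and $\gamma$ fixed. Every such nearby model is an instance of (1). To obtain it, make the replacements
$$A'=A+\frac{S_y(\eta-\eta_*)\mu_*^\top}{\mu_*^\top\Sigma_x\mu_*},\qquad \Sigma_y'=S_y-A'\Sigma_xA'^\top,\qquad \gamma_r'^2=\gamma_r^2+\eta^\top S_y\eta-\eta_*^\top S_y\eta_*.$$

## 3 Reinforcement Learning Policy

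Fix $\alpha\ge1$, and give the sample of time $t$ the weight $w_t=t^{\alpha-1}$. We also set $w_0=1$.

> **Algorithm 1: Greedy policy with exponent $\alpha$.**
> Choose any positive definite $B(1)$ and any $\widehat\eta(1)$. For $t=1,2,\dots$:
> 1. Select $a(t)=\arg\max_i y_i(t)^\top\widehat\eta(t)$, and observe $r_{a(t)}(t)$.
> 2. Set $B(t+1)=B(t)+w_t\,y_{a(t)}(t)y_{a(t)}(t)^\top$.
> 3. Set $\widehat\eta(t+1)=B(t+1)^{-1}\big(B(t)\widehat\eta(t)+w_t\,y_{a(t)}(t)r_{a(t)}(t)\big)$.

If $\widehat\eta(t)=0$, a fixed nonzero vector is used to rank the arms. For $\alpha=1$, this is the algorithm of [1]. A larger $\alpha$ discounts old samples, so that an unlucky stretch of noise is forgotten sooner. The algorithm uses none of the model parameters.

## 4 Theoretical Performance Guarantees

The first result is non-asymptotic. The initial values enter through
$$\lambda_1=\lambda_{\min}\big(S_y^{-1/2}B(1)S_y^{-1/2}\big),\qquad V_1=\gamma^{-2}\big\|B(1)^{1/2}(\widehat\eta(1)-\eta_*)\big\|^2.$$

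**Theorem 1.** *Let $\alpha\ge1$ and $0<\delta<1$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $T\geq 1$,*
$$\mathrm{Regret}(T)\le150\,m_N\gamma\Big(\rho+\frac1\rho\Big)\left[d\log\Big(1+\frac{6T^\alpha\log N}{\lambda_1}\Big)+\log\frac2\delta+V_1\right].$$

Compared with [1], the leading factor $Nd^{3/2}$ becomes $d\sqrt{\log N}$, and $\log^{7/2}T$ becomes $\log T$. The confidence term is additive, and the condition number of the outputs no longer multiplies the bound.

To state the exact constants, define
$$q_\alpha(c)=\frac{\alpha^2}{(2\alpha-1)^2}\Big(\sqrt{(2\alpha-1)k+2c}+\sqrt{2c}\Big)^2,\qquad q_*(c)=\big(\sqrt k+\sqrt{2c}\big)^2.$$
In the next two theorems the model is fixed, $T\to\infty$, and $t_0=t_0(T)\geq1$ satisfies $\log t_0=o(\log T)$.

**Theorem 2.** *Let $\alpha\ge1$ and $c>0$. Suppose that either* (a) *$c\le\lambda_0^2k/2$, or* (b) *$t_0/\log T\to\infty$. Then Algorithm 1 satisfies*
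$$\lim_{T\to\infty}\frac{Q_{T^{-c}}\big(\mathrm{Regret}(t_0,T)\big)}{\log T}=\kappa\,q_\alpha(c).$$
*Without* (a) *or* (b)*, the lower limit is still at least $\kappa q_\alpha(c)$.*

Case (a) includes the total regret, $t_0=1$. Next, let
$$\mathcal M_T(b,t_0)=\inf_{\text{policies}}\ \sup_{\|\eta-\eta_*\|\le b}Q_{T^{-c}}\big(\mathrm{Regret}(t_0,T)\big),$$
where the regret and its law are those of the parameter $\eta$. The policies may be randomized, and may know $T,c,S_y,\gamma$ and the ball.

**Theorem 3.** *For every $c>0$ and $b>0$,*
$$\liminf_{T\to\infty}\frac{\mathcal M_T(b,t_0)}{\log T}\ge\kappa\,q_*(c).$$
*This is sharp for the total regret at every $c>0$:*
$$\lim_{b\downarrow0}\ \limsup_{T\to\infty}\frac{\mathcal M_T(b,1)}{\log T}=\kappa\,q_*(c).$$

To compare the constants, observe that $q=q_\alpha(c)$ solves
$$2q-q/\alpha-k\alpha=2\sqrt{2cq}.\tag{3}$$
Since $q/\alpha+k\alpha\ge2\sqrt{kq}$, we have $q_\alpha(c)\ge q_*(c)$, with equality exactly at
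$$\alpha_*=1+\sqrt{2c/k}=1+\sqrt{\frac{2\log(1/\delta)}{(d-1)\log T}}.$$
Under (a) or (b), Algorithm 1 with exponent $\alpha_*$ is therefore optimal, including the constant. The quantile of the least-squares policy of [1] is instead asymptotic to
$$\kappa\Big(\sqrt{(d-1)\log T+2\log(1/\delta)}+\sqrt{2\log(1/\delta)}\Big)^2,$$
which is strictly larger. Theorem 3 also shows that, for fixed $\rho$ and $\alpha$, the leading order of Theorem 1 is optimal in $N$, $d$, $T$ and $\delta=T^{-c}$.

**Remark.** Theorem 2 needs some condition on $c$ when $t_0=1$. Let $\rho\ge1$, and consider any policy under $\eta_*$ and under $-\eta_*$. With probability at least $(20\rho)^{-Nj}$, each of the first $j$ rounds has $y_1(t)^\top\eta_*/\gamma\in[1,2]$ and $y_i(t)^\top\eta_*/\gamma\in[-2,-1]$ for $i\ge2$. In such a round, the two regrets of any arm add up to at least $2\gamma$. Its two reward laws have common mass at least $\mathbb P(|Z|>2)>1/25$.

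Hence $\mathbb P(\mathrm{Regret}(j)\ge\gamma j)\ge\frac12(100\rho)^{-Nj}$ for one of the two signs. For that sign, the quantile is at least $(1-o(1))\gamma c\log T/(N\log(100\rho))$. This exceeds $\kappa q_\alpha(c)\log T$ when $\rho$ is large.

### 4.1 Proof of Theorem 1

We work in normalized coordinates:
$$z_i(t)=S_y^{-1/2}y_i(t),\qquad \theta=S_y^{1/2}\eta_*/\gamma,\qquad u=\theta/\rho,\qquad \Pi=I-uu^\top,$$
$$G_t=S_y^{-1/2}B(t)S_y^{-1/2},\qquad e_t=S_y^{1/2}(\widehat\eta(t)-\eta_*)/\gamma.$$
Let $z_t[v]$ be the vector among $z_1(t),\dots,z_N(t)$ with the largest inner product with $v$. Put $z_t=z_{a(t)}(t)$ and $Z_t^*=\max_i\|z_i(t)\|$. Algorithm 1 selects $z_t=z_t[v_t]$, where $v_t$ is a unit vector with $\theta+e_t=\|\theta+e_t\|v_t$. By the triangle inequality,
$$\rho\|u-v_t\|\le2\min\{\|e_t\|,\rho\}.\tag{4}$$

The reward is $\gamma(z_t^\top\theta+\epsilon_t)$, where the $\epsilon_t$ are independent standard normal variables, independent of all outputs. Let $\mathscr F_t$ be the history through round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathscr F_t]$. Then
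$$G_{t+1}=G_t+w_tz_tz_t^\top,\qquad G_{t+1}e_{t+1}=G_te_t+w_tz_t\epsilon_t.\tag{5}$$
The regret of round $t$ is $\kappa\Delta_t$, where $\Delta_t=\frac{2\rho}{m_N}\theta^\top(z_t[u]-z_t)\geq0$. Put $p_t=z_t^\top e_t$.

The first lemma describes a single round. The identities in (i) and (ii) appear in [1] and [6], respectively.

**Lemma 1.**

(i) *$\mathbb E_{t-1}z_tz_t^\top=I+(\mathbb EM^2-1)v_tv_t^\top\succeq I$.*

(ii) *$\mathbb E_{t-1}\Delta_t=\rho^2\|u-v_t\|^2$.*

(iii) *$\mathbb P(z_t\ne z_t[u]\mid\mathscr F_{t-1})\le C\|u-v_t\|$, and $\Delta_t\le C\|u-v_t\|Z_t^*\,\mathbf 1(z_t\ne z_t[u])$.*

(iv) *$\mathbb E_{t-1}\exp\big(\lambda_0\Delta_t-\min\{p_t^2/8,1\}\big)\le1$.*

Since $\rho(v_t-u)=\Pi e_t+O(\|e_t\|^2)$, parts (ii) and (iii) and the Cauchy–Schwarz inequality give, for small $\|e_t\|$,
$$\mathbb E_{t-1}\Delta_t=\|\Pi e_t\|^2+O(\|e_t\|^3),\qquad \mathbb E_{t-1}\Delta_t^2=O(\|e_t\|^{5/2}).\tag{6}$$

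The second lemma shows that prediction errors reduce a potential. Define
$$V_t=\frac{e_t^\top G_te_t}{w_{t-1}},\qquad H_t=\log\frac{\det G_t}{\det G_1},\qquad Y_t(\nu)=\exp\Big(\frac\nu2V_t-\frac32H_t\Big).$$

**Lemma 2.** *For $0<\nu\le1$, however the arms are selected,*
$$\mathbb E\big[Y_{t+1}(\nu)\mid\mathscr F_{t-1},\{z_i(t)\}_i,a(t)\big]\le Y_t(\nu)\exp\Big(-\frac\nu2\Big(1-\frac{w_{t-1}}{w_t}\Big)V_t-\min\Big\{\frac{\nu(1-\nu)}2p_t^2,\,1\Big\}\Big).$$

By Lemma 1(iv) and Lemma 2,
$$\exp\Big(\lambda_0\sum_{s<t}\Delta_s\Big)Y_t(1/2)\quad\text{is a supermartingale.}\tag{7}$$
Let $\ell=\log(2/\delta)$. By Ville's maximal inequality, with probability at least $1-\delta/2$,
$$\lambda_0\sum_{t\le T}\Delta_t\le\tfrac14V_1+\tfrac32H_{T+1}+\ell\qquad\text{for all }T.$$
Also, $\mathbb E_{t-1}e^{\|z_t\|^2/4}\le N2^{d/2}$. So, with probability at least $1-\delta/2$, for all $T$,
$$\sum_{t\le T}\|z_t\|^2\le6Td\log N+4\ell\le6Td(\log N)(1+\ell/d).$$
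The arithmetic–geometric mean inequality gives
$$H_{T+1}\le d\log\Big(1+\frac{T^{\alpha-1}}{\lambda_1d}\sum_{t\le T}\|z_t\|^2\Big).\tag{8}$$
On the second event, this is at most $d\log(1+6T^\alpha\log N/\lambda_1)+\ell$. Since $\kappa/\lambda_0=60m_N\gamma(\rho+1/\rho)$, the theorem follows. ∎

### 4.2 Proof of Theorem 2

Set
$$L=\log T,\qquad n=\max\{t_0,\lceil L^{\log L}\rceil\},\qquad L'=\log\frac{T+1}n,\qquad \beta=\alpha-\frac12.$$
Thus $n$ outgrows every power of $L$, while $L'=(1-o(1))L$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(T^{-K})$ for every $K$. We write $X_t=\widetilde O(s_t)$ if, for some $C$, w.o.p. $\|X_t\|\le L^Cs_t$ for all $t\le T$ in the range considered. Note that $\max_{t\le T}Z_t^*\le L$ w.o.p.

**Lemma 3.** *Let $X_1,\dots,X_T$ be adapted, with $\mathbb E_{t-1}e^{|X_t|/C}\le2$. Then w.o.p., uniformly over such sequences,*
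$$\Big|\sum_t(X_t-\mathbb E_{t-1}X_t)\Big|\le L^5\Big(1+\Big(\sum_t\mathbb E_{t-1}X_t^2\Big)^{1/2}\Big).$$

Call round $t$ *$\varepsilon$-regular* if $G_t/w_{t-1}\succeq(1-\varepsilon)(t/\alpha)I$ and $\|e_t\|\le\varepsilon$. This event belongs to $\mathscr F_{t-1}$. For $0<\nu<1$, let
$$\lambda(\nu)=\nu\beta/\alpha-\nu^2/2\in(0,\nu).$$
In regular rounds, (7) can be sharpened.

**Lemma 4.** (i) *For all $\varepsilon,c>0$ there is $K$ such that, with probability $1-o(T^{-c})$, all rounds $KL\le t\le T$ are $\varepsilon$-regular. Moreover, $e_t=\widetilde O(t^{-1/2})$ for $t\ge L^2$.*

(ii) *Let $\nu,\omega\in(0,1)$. If $\varepsilon$ is small enough, then in every $\varepsilon$-regular round $t\ge1/\varepsilon$,*
$$\mathbb E_{t-1}\big[e^{\omega\lambda(\nu)\Delta_t}Y_{t+1}(\nu)\big]\le Y_t(\nu).$$

From time $n$ on, the regret is a functional of an Ornstein–Uhlenbeck process.

**Lemma 5.** *On an extension of the probability space, there is a process in $u^\perp$ with*
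$$dU=-\beta U\,ds+\alpha\,dW,\qquad U(0)=\sqrt n\,\Pi e_n,$$
*where $W$ is a standard $k$-dimensional Brownian motion independent of $\mathscr F_{n-1}$, such that*
$$\sum_{t=n}^T\Delta_t=J+\widetilde O(n^{-1/8}),\qquad J=\int_0^{L'}\|U(s)\|^2ds.$$

Condition on $\mathscr F_{n-1}$. By Girsanov's theorem and Itô's formula for $\|U\|^2$, the law of the process with $\beta$ replaced by $\beta-\nu\alpha$ has, relative to the law of $U$, the density
$$\exp\Big(\nu\int_0^{L'}U^\top dW-\frac{\nu^2}2J\Big)=\exp\Big(\lambda(\nu)J-\frac{\nu\alpha k}2L'+\frac\nu{2\alpha}\big(\|U(L')\|^2-\|U(0)\|^2\big)\Big).\tag{9}$$
Take $q=q_\alpha(c)$, $\nu=\sqrt{2c/q}$ and $\lambda=\lambda(\nu)$. Since $q\ge q_*(c)$, we have $\nu<1$. By (3),
$$\beta-\nu\alpha=\frac{\alpha^2k}{2q}>0,\qquad \lambda q-\frac{\nu\alpha k}2=c,\qquad \lambda<\nu\le\sqrt{2c/k}.\tag{10}$$

*Lower bound.* Let $x<q$. Anderson's inequality [16] states that translating a centered Gaussian law cannot increase the probability of a symmetric convex set. So, to bound $\mathbb P(J>xL)$ from below, we may take $U(0)=0$.

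Under the tilted law, $U(L')$ is bounded in probability. By the ergodic theorem and (10), $J/L\to q$ in probability. The logarithm of (9) is therefore $(c+o_{\mathbb P}(1))L$, which gives $\mathbb P(J>xL)\ge T^{-c-o(1)}$.

Now apply this with $c$ replaced by some $c'<c$ for which $x<q_\alpha(c')$. Lemma 5 then shows that the lower limit in the theorem is at least $\kappa x$. Neither (a) nor (b) was used.

*Upper bound.* Let $x>q$. By (10), there is $\omega<1$ with $\omega(\lambda x-\nu\alpha k/2)>c$. Choose $\varepsilon\le1-\omega$ as in Lemma 4(ii), and $K$ as in Lemma 4(i).

Let $\mathcal E\in\mathscr F_{n-1}$ be the event that all rounds $KL\le t\le n$ are $\varepsilon$-regular and $\max_{t<n}Z_t^*\le L$. Then $\mathbb P(\mathcal E^c)=o(T^{-c})$. On $\mathcal E$, we have $\omega\|U(0)\|^2/\alpha\le V_n$, and $H_n\le C\log n=o(L)$ by (8).

Put $t_1=1$ in case (a) and $t_1=\lceil KL\rceil$ in case (b). Let $R_1=\sum_{t=t_1}^{n-1}\Delta_t$. In both cases,
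$$\mathbb E\big[\mathbf 1(\mathcal E)\,e^{\omega\lambda R_1}Y_n(\nu)\big]\le e^{V_1/2}.\tag{11}$$
In case (a) this follows from (7), since (10) gives $\lambda<\nu\le\lambda_0<1/2$. In case (b) it follows by iterating Lemma 4(ii) back to time $t_1$, and Lemma 2 before that.

The density (9) has conditional mean one. Dropping $\|U(L')\|^2$ and using Jensen's inequality,
$$\mathbb E_{n-1}e^{\omega\lambda J}\le\exp\Big(\frac{\omega\nu}{2\alpha}\|U(0)\|^2+\frac{\omega\nu\alpha k}2L\Big).$$
Together with (11) and Markov's inequality, this yields
$$\mathbb P\big(\mathcal E,\ R_1+J>xL\big)\le T^{-\omega(\lambda x-\nu\alpha k/2)+o(1)}=o(T^{-c}).$$
As $x>q$ was arbitrary, Lemma 5 gives
$$\mathbb P\Big(\sum_{t=t_1}^T\Delta_t>xL\Big)=o(T^{-c})\qquad\text{for every }x>q,\tag{12}$$
where $K$ depends on $x$. Since $t_1\le t_0$ for large $T$, the proof is complete. ∎

### 4.3 Proof of Theorem 3

*Upper bound.* Use the exponent $\alpha_*$, but in the rounds $t<KL$ rank the arms by the center of the ball, while still updating the estimate.

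The proof of (12) in case (b) uses those rounds only through the fact that $z_t=z_t[v_t]$ for a predictable unit vector $v_t$. Its constants, including $K$, are uniform over compact sets of nonzero parameters. So (12) holds uniformly on small balls, for any given $x>q_*(c)$.

The first rounds cost at most $Cb\sum_{t<KL}Z_t^*$. By the Chernoff bound, this is at most $CbL$ with probability $1-o(T^{-c})$, where $C$ does not depend on $b$. Since $\kappa$ is continuous in the parameter, it remains to let $b\downarrow0$ and then $x\downarrow q_*(c)$.

*Lower bound.* Now $\theta,u,\rho,\Pi,\kappa$ refer to the center of the ball. Fix $0<x<q_*(c)$, and choose $\alpha>1$ and $c'$ with
$$x<k\alpha^2,\qquad k(\alpha-1)^2/2<c'<c.$$
Given a policy, let $g_t=\Pi z_t[u]$, and define the following functions of the observations. Set $\bar\theta_t=\theta$ for $t\le n$, and
$$\xi_t=r_{a(t)}(t)/\gamma-z_t^\top\bar\theta_t\quad(t\geq1),\qquad \bar\theta_{t+1}=\bar\theta_t+\frac\alpha tg_t\xi_t\quad(n\le t\le T).$$
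We compare two joint laws of the observations and a normalized parameter $\vartheta$.

- Under $\overline{\mathbb P}$, the parameter $\vartheta$ is uniform on a fixed disk in $\theta+u^\perp$, centered at $\theta$ and small enough to lie in the normalized ball. The observations come from the bandit with parameter $\vartheta$.
- Under $\widetilde{\mathbb P}$, the outputs have their usual law, and each $\xi_t$ is a fresh standard normal variable. At the end, $\vartheta=\bar\theta_{T+1}+\alpha T^{-1/2}\chi$, with an independent $\chi\sim\mathcal N(0,\Pi)$.

The regret of round $t$ for the parameter $\vartheta$ is $\kappa\Delta_t$, where now
$$\Delta_t=\frac{2\rho}{m_N}\Big(\max_iz_i(t)^\top\vartheta-z_t^\top\vartheta\Big).$$
Let $R=\sum_{t=n}^T\Delta_t$. The next three lemmas concern $\widetilde{\mathbb P}$ and are uniform over policies.

**Lemma 6.** *Every policy satisfies $\widetilde{\mathbb E}R\ge(k\alpha^2-o(1))L$.*

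A policy could separate the two laws by exploring heavily. We stop it once it has paid for doing so.

**Lemma 7.** *Every policy can be modified after a stopping time $\tau\le T$ so that, w.o.p., the modified policy satisfies:*

(i) *$R\le L^C$;*

(ii) *if $\tau<T$, then $\sum_{t=n}^\tau\Delta_t>xL$;*

(iii) *$\sum_{t=n}^Tt^{-1}\mathbf 1(z_t\ne z_t[u])\le L^Cn^{-1/4}$.*

**Lemma 8.** *For the modified policy, let $\Lambda=\log(d\widetilde{\mathbb P}/d\overline{\mathbb P})$, with $\Lambda=\infty$ if $\vartheta$ is outside the disk. Then $\widetilde{\mathbb P}(\Lambda>c'L)=O(L^{-K})$ for every $K$.*

Run the modified policy, and let $\mathcal G$ be the event of Lemma 7. Since $\widetilde{\mathbb E}R^2=O(T^2)$, the complement of $\mathcal G$ contributes $o(1)$ to $\widetilde{\mathbb E}R$. Lemma 6 and Lemma 7(i) then give $\widetilde{\mathbb P}(\mathcal G,\,R>xL)\ge L^{-C}$ for large $T$.

By Lemma 7(ii), this event is contained in $\mathcal A=\{\sum_{t=n}^\tau\Delta_t>xL\}$. By Lemma 8, for large $T$,
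$$\overline{\mathbb P}(\mathcal A)\ge T^{-c'}\,\widetilde{\mathbb P}(\mathcal A,\ \Lambda\le c'L)\ge\tfrac12T^{-c'}L^{-C}>T^{-c}.$$
The original and modified policies agree through time $\tau$, so $\overline{\mathbb P}(\mathcal A)$ is the same for both. Hence, for some parameter in the disk, the original policy has $\mathrm{Regret}(t_0,T)>\kappa xL$ with probability larger than $T^{-c}$. Letting $x\uparrow q_*(c)$ proves the lower bound. With the upper bound, it also gives the second claim. ∎

## 5 Numerical Illustrations

The table evaluates the formulas of Theorem 2(b); it is not a simulation. The last column is the constant of the optimal exponent when the confidence exponent is sent to zero. For $\alpha=1$ that constant equals $1$, so the better tail has a cost at ordinary confidence levels.

| $c/k$ | $\alpha_*$ | $q_1(c)/k$ | $q_*(c)/k$ | $q_{\alpha_*}(0)/k$ |
|---|---|---|---|---|
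| 1/8 | 1.5 | 2.62 | 2.25 | 1.13 |
| 1/2 | 2 | 5.83 | 4 | 1.33 |
| 2 | 3 | 17.94 | 9 | 1.80 |
| 8 | 5 | 65.98 | 25 | 2.78 |

The ratio $q_1(c)/q_*(c)$ tends to $4$ as $c/k\to\infty$. The same number bounds the energy gain of least-squares filtering in [11].

## 6 Conclusion

We obtained a finite-time regret bound with an additive confidence term, and the exact local minimax regret quantile at every polynomial confidence level. Ordinary least squares misses the optimal constant, and a change of the sample weights recovers it.

The exact results are asymptotic in $T$, with the other parameters fixed. The threshold in Theorem 2(a) is small and has not been optimized. Above it, we determine the quantile of the total regret of Algorithm 1 only up to a factor depending on $\rho$ and $\alpha$. Its exact value, which can depend on the first $O(\log T)$ rounds, remains open.

## 7 Appendices

### 7.1 Proof of Lemma 1

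Condition on $\mathscr F_{t-1}$ and drop the index $t$. Selection by a unit vector $v$ depends only on the components along $v$. Therefore $z[v]$ has the law of $Mv+g$, where $g\sim\mathcal N(0,I-vv^\top)$ is independent of $M$. This gives the identities in (i) and (ii).

For $s\ge0$ and $F=\mathbb P(Z\le s)$,
$$\mathbb P(|M|\le s)=F^N-(1-F)^N=(2F-1)\sum_{j=0}^{N-1}F^j(1-F)^{N-1-j}\le2F-1.$$
So $|M|$ stochastically dominates $|Z|$. Given $M$, the probability of $|z[v]^\top e|\le s$ is a nonincreasing function of $|M|$. Hence $|z[v]^\top e|$ stochastically dominates $\|e\||Z|$, for every vector $e$. This completes (i).

If $z[v]\ne z[u]$, then $u$ and $v$ order some pair of arms differently. For each pair, this has probability $\angle(u,v)/\pi$. Moreover, since $v^\top(z[v]-z[u])\ge0$,
$$\Delta\le\frac{2\rho^2}{m_N}(X+X'),\qquad X=(u-v)^\top z[u],\qquad X'=(v-u)^\top z[v].$$
These two facts prove (iii).

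For (iv), Gaussian concentration gives $\log\mathbb Ee^{sM}\le sm_N+s^2/2$. So the log-moment generating functions of $X$ and $X'$ are at most $(sm_N+s^2)\|u-v\|^2/2$. Let $y=\min\{\|e\|^2,1\}$. By (4), $\rho^2\|u-v\|^2\le4(1+\rho^2)y$. The Cauchy–Schwarz inequality, with $s=8\lambda_0\rho^2/m_N$, gives
$$\log\mathbb Ee^{2\lambda_0\Delta}\le\big(4\lambda_0+32\pi\lambda_0^2\rho^2\big)\rho^2\|u-v\|^2\le\Big(\frac{16}{120}+\frac{128\pi}{120^2}\Big)y\le\frac y6.$$
By the stochastic domination and Jensen's inequality,
$$\mathbb Ee^{-\min\{p^2/4,\,2\}}\le\Big(\mathbb Ee^{-\min\{Z^2/4,\,2\}}\Big)^y\le\Big(\sqrt{2/3}+e^{-2}/8\Big)^y\le e^{-y/6}.$$
A second application of Cauchy–Schwarz proves (iv). ∎

### 7.2 Proof of Lemma 2

Let $h=w_tz_t^\top G_t^{-1}z_t$, so that $H_{t+1}-H_t=\log(1+h)$. By (5) and the Sherman–Morrison formula,
$$V_{t+1}=\frac{w_{t-1}}{w_t}V_t+\epsilon_t^2-\frac{(\epsilon_t-p_t)^2}{1+h}.$$
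Integration over $\epsilon_t$ gives
$$\mathbb E\exp\Big(\frac\nu2\Big[\epsilon_t^2-\frac{(\epsilon_t-p_t)^2}{1+h}\Big]\Big)=\sqrt{\frac{1+h}{1+(1-\nu)h}}\ \exp\Big(-\frac{\nu(1-\nu)p_t^2}{2(1+(1-\nu)h)}\Big).$$
Put $y=\nu(1-\nu)p_t^2/2$. After multiplication by $(1+h)^{-3/2}$, the right side is at most
$$\exp\Big(-\frac y{1+h}-\log(1+h)\Big)\le\exp\Big(-\frac{y+h}{1+h}\Big)\le e^{-\min\{y,1\}}.\qquad∎$$

### 7.3 Proof of Lemma 3

Replace $X_t$ by $X_t\mathbf 1(|X_t|\le L^2)$. W.o.p. no term changes, and the conditional means change by $o(1)$ in total.

Freedman's inequality [15] states that martingale differences $d_t$ with $|d_t|\le b$ satisfy
$$\mathbb P\Big(\Big|\sum d_t\Big|\ge y,\ \sum\mathbb E_{t-1}d_t^2\le v\Big)\le2\exp\Big(-\frac{y^2}{2v+2by/3}\Big).$$
Take $b=2L^2$ and $y=L^4\sqrt v$, so that the right side is at most $2e^{-L^2/4}$. A union bound over $v=1,2,4,\dots,O(T)$ completes the proof. ∎

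### 7.4 Proof of Lemma 4

(i) We have $G_t/w_{t-1}\succeq\sum_{s<t}(w_s/w_{t-1})z_sz_s^\top$. The weights lie in $(0,1]$ and add up to $t/\alpha+O(1)$. The entries of $z_sz_s^\top$ are conditionally sub-exponential, uniformly in $s$. Lemma 1(i) and the Chernoff bound for each centered entry give
$$\mathbb P\big(\lambda_{\min}(G_t/w_{t-1})<(1-\varepsilon)t/\alpha\big)\le Ce^{-t/C}.\tag{13}$$
By Lemma 2, $Y_t(1)$ is a supermartingale. So, with probability at least $1-e^{-\ell}$, we have $V_t\le V_1+3H_t+2\ell$ for all $t$. By (8), $H_{T+1}\le CL$ w.o.p.

Take $\ell=(c+1)L$, and sum (13) over $t\ge KL$. For large $K$, with probability $1-o(T^{-c})$, the eigenvalue bound holds and $\|e_t\|^2\le CL/t\le C/K$ in all these rounds. Here $C$ does not depend on $K$, so the first claim follows. Taking $\ell=L^2$ and summing over $t\ge L^2$ proves the second.

(ii) Let $X=\omega\lambda(\nu)\Delta_t-\min\{\nu(1-\nu)p_t^2/2,1\}$. By (6), Lemma 1(i) and $\min\{y,1\}\ge y-y^2$,
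$$\mathbb E_{t-1}X\le\Big(\omega\lambda(\nu)-\frac{\nu(1-\nu)}2\Big)\|e_t\|^2+O(\|e_t\|^3).$$
By Lemma 1(iii) and Cauchy–Schwarz, $\mathbb E_{t-1}X^2e^{|X|}=O(\|e_t\|^{5/2})$. In a regular round with $t\ge1/\varepsilon$,
$$\frac\nu2\Big(1-\frac{w_{t-1}}{w_t}\Big)V_t\ge\Big(\frac{\nu(\alpha-1)}{2\alpha}-O(\varepsilon)\Big)\|e_t\|^2.$$
Note that $\frac{\nu(1-\nu)}2+\frac{\nu(\alpha-1)}{2\alpha}=\lambda(\nu)$. Lemma 2 and $e^X\le1+X+X^2e^{|X|}$ therefore bound the expectation in (ii) by
$$Y_t(\nu)\exp\Big(\big[-(1-\omega)\lambda(\nu)+O(\sqrt\varepsilon)\big]\|e_t\|^2\Big).$$
For small $\varepsilon$, this is at most $Y_t(\nu)$. ∎

### 7.5 Proof of Lemma 5

Throughout, Lemma 3 is applied to each coordinate and each endpoint $t$, followed by a union bound.

*Step 1: linearization.* By Lemma 4(i) and (4), $u-v_t=\widetilde O(t^{-1/2})$ for all $t\geq 1$, the bound being trivial for $t<L^2$. Let $\Gamma=I+(\mathbb EM^2-1)uu^\top$. Lemmas 1(i) and 3 give
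$$G_t/w_t=(t/\alpha)\Gamma+\widetilde O(\sqrt t).$$
Since $\Pi\Gamma=\Pi$, it follows that, for $t\ge n$,
$$\sqrt t\,\Pi e_t=\alpha t^{-\beta}\Pi G_te_t+\widetilde O(t^{-1/2}).$$

Let $g_j=\Pi z_j[u]$. By Lemma 1(iii) and Cauchy–Schwarz, $\mathbb E_{j-1}\|\Pi z_j-g_j\|^2=\widetilde O(j^{-1/4})$. Lemma 3 then gives
$$\sum_{j=n}^{t-1}(w_j/w_t)(\Pi z_j-g_j)\epsilon_j=\widetilde O(t^{3/8}).$$
Combining these estimates with (5), we obtain
$$\sqrt t\,\Pi e_t=(n/t)^\beta U(0)+\alpha t^{-\beta}\sum_{j=n}^{t-1}w_jg_j\epsilon_j+\widetilde O(n^{-1/8}).\tag{14}$$

*Step 2: embedding.* The variables $g_j\sim\mathcal N(0,\Pi)$ and $\epsilon_j$, for $j\ge n$, are mutually independent and independent of $\mathscr F_{n-1}$. Given the $\epsilon_j$, the sums in (14) have the law of a Brownian motion sampled at the times $\sigma_t=\sum_{j=n}^{t-1}w_j^2\epsilon_j^2$. After filling in independent Brownian bridges, they equal $W_0(\sigma_t)$, for a standard Brownian motion $W_0$ in $u^\perp$ that is independent of $\mathscr F_{n-1}$.

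Let $\bar\sigma(s)=(s^{2\beta}-n^{2\beta})/(2\beta)$. By Lemma 3, $\sigma_t-\bar\sigma(s)=\widetilde O(t^{2\beta-1/2})$, uniformly for $s\in[t,t+1]$. By the reflection principle, the oscillation of $W_0$ on a deterministic interval of length $\ell$ exceeds $L\sqrt\ell$ with probability at most $Ce^{-L^2/C}$. Hence
$$W_0(\sigma_t)=W_0(\bar\sigma(s))+\widetilde O(t^{\beta-1/4}).$$
Define
$$U(\log(s/n))=(n/s)^\beta U(0)+\alpha s^{-\beta}W_0(\bar\sigma(s)).$$
This is the time-change representation of the Ornstein–Uhlenbeck process in the statement. Since $\sqrt t\,\Pi e_t=\widetilde O(1)$, (14) becomes
$$\sqrt t\,\Pi e_t=U(\log(s/n))+\widetilde O(n^{-1/8}),\qquad s\in[t,t+1].$$
Taking squared norms and integrating against $ds/s$ gives $\sum_{t=n}^T\|\Pi e_t\|^2=J+\widetilde O(n^{-1/8})$.

*Step 3: realized regret.* By Lemma 1(iii), Lemma 3 applies to $n^{1/3}\Delta_t\mathbf 1(\|e_t\|\le n^{-1/3})$ for $t\geq n$. W.o.p. all these indicators equal one. So (6) gives
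$$\sum_{t=n}^T\big(\Delta_t-\|\Pi e_t\|^2\big)=\widetilde O\Big(\sum_{t\ge n}t^{-3/2}+n^{-1/3}+\Big(\sum_{t\ge n}t^{-5/4}\Big)^{1/2}\Big)=\widetilde O(n^{-1/8}).\qquad∎$$

### 7.6 Proof of Lemma 6

In the remaining proofs, all probabilities refer to $\widetilde{\mathbb P}$, and the random seed of the policy is included in $\mathscr F_0$. Let $D_t=\vartheta-\bar\theta_t$. For $t\ge n$,
$$D_t=\sum_{s=t}^T\frac\alpha sg_s\xi_s+\frac\alpha{\sqrt T}\chi.\tag{15}$$
The variables $g_s,\xi_s,\chi$ are mutually independent, whatever the policy. Also $\|\bar\theta_t\|\ge\rho$, because $\bar\theta_t-\theta\perp u$.

Given everything observed before the reward of round $t$, the mean of $D_t$ is zero. Hence
$$\widetilde{\mathbb E}\,z_t^\top\vartheta=\widetilde{\mathbb E}\,z_t^\top\bar\theta_t\le m_N\widetilde{\mathbb E}\|\bar\theta_t\|.$$
Next, $\vartheta=\bar\theta_t+D_{t+1}+(\alpha/t)g_t\xi_t$, and $\bar\theta_t+D_{t+1}$ is independent of the outputs and noise of round $t$. Jensen's inequality in $\xi_t$ gives
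$$\widetilde{\mathbb E}\max_iz_i(t)^\top\vartheta\ge m_N\widetilde{\mathbb E}\|\bar\theta_t+D_{t+1}\|.$$
A similar comparison of norms is used for the Bayes regret in [6].

For $\|y\|\ge\rho$ and every vector $D$,
$$\|y+D\|=\|y\|+\frac{y^\top D}{\|y\|}+\frac{\|D\|^2-(y^\top D)^2/\|y\|^2}{2\|y\|}+O(\|D\|^3).$$
The vector $D_{t+1}$ is centered and independent of $\bar\theta_t$. Its covariance is a multiple of $\Pi$, with coefficient at least $\alpha^2/(t+1)$, and $\widetilde{\mathbb E}\|D_{t+1}\|^3=O(t^{-3/2})$. Moreover, $\widetilde{\mathbb E}\|\bar\theta_t-\theta\|^2=O(1/n)$. Thus, uniformly for $n\le t\le T$,
$$\widetilde{\mathbb E}\Delta_t\ge2\rho\big(\widetilde{\mathbb E}\|\bar\theta_t+D_{t+1}\|-\widetilde{\mathbb E}\|\bar\theta_t\|\big)\ge(1-o(1))\frac{k\alpha^2}t.$$
Summation over $t$ proves the lemma. ∎

### 7.7 Proof of Lemma 7

Give arm $i$ the observable score $\frac{2\rho}{m_N}z_i(t)^\top\bar\theta_t$. Let $\bar\Delta_t$ be the largest score minus the score of the selected arm. Let $\mathrm{gap}_t$ be the difference between the two largest scores. Since $\|\bar\theta_t\|\ge\rho$, a union bound over pairs of arms gives
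$$\widetilde{\mathbb P}(\mathrm{gap}_t\le s\mid\mathscr F_{t-1})\le Cs.\tag{16}$$

By (15) and Lemma 3, $D_t=\widetilde O(t^{-1/2})$. So, for some $C_1$, w.o.p.
$$\frac{4\rho}{m_N}\max_i|z_i(t)^\top D_t|\le s_t:=L^{C_1}t^{-1/2},\qquad n\le t\le T.$$
In particular, $|\Delta_t-\bar\Delta_t|\le s_t$. If $\mathrm{gap}_t>2s_t$, then either $\Delta_t=\bar\Delta_t=0$ or $\bar\Delta_t>2s_t$. Therefore,
$$|\Delta_t-\bar\Delta_t|\le\tfrac12\bar\Delta_t+s_t\mathbf 1(\mathrm{gap}_t\le2s_t).\tag{17}$$
By (16) and Lemma 3, the last terms add up to at most $L^{C_2}$ w.o.p., where $C_2\ge1$ does not depend on the policy.

Let $\tau$ be the first time at which $\sum_{t=n}^\tau\bar\Delta_t>L^{C_2+1}$, or $T$ if there is none. After $\tau$, the modified policy selects the arm with the largest score. Then
$$\sum_{t=n}^T\bar\Delta_t\le L^{C_2+1}+\bar\Delta_\tau=\widetilde O(1),$$
and (17) gives (i). If $\tau<T$, then (17) gives $\sum_{t=n}^\tau\Delta_t\ge L^{C_2+1}/2-L^{C_2}>xL$, which is (ii).

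Finally, $\bar\theta_t-\theta=D_n-D_t=\widetilde O(n^{-1/2})$. So w.o.p., whenever $\mathrm{gap}_t>n^{-1/4}$, the vector $z_t[u]$ has the largest score, and any other choice has $\bar\Delta_t>n^{-1/4}$. The sum in (iii) is thus at most
$$\sum_{t=n}^T\frac{\mathbf 1(\mathrm{gap}_t\le n^{-1/4})}t+n^{-3/4}\sum_{t=n}^T\bar\Delta_t.$$
By (16) and Lemma 3, applied to $(n/t)\mathbf 1(\mathrm{gap}_t\le n^{-1/4})$, this is $\widetilde O(n^{-1/4})$. ∎

### 7.8 Proof of Lemma 8

Since $\vartheta-\theta=\widetilde O(n^{-1/2})$, the parameter lies in the disk w.o.p. On the disk, the output densities and the policy cancel from the likelihood ratio, which leaves
$$\Lambda=\frac k2L-\frac{\|\chi\|^2}2+O(1)+\sum_{t=1}^T\Big[\frac12(z_t^\top D_t)^2-\xi_tz_t^\top D_t\Big].\tag{18}$$

Write $X=O_*(s)$ if $\|X\|_{L^p}\le C_ps$ for every $p\geq2$. We use Burkholder's inequality in the form $\|\sum d_t\|_{L^p}^2\le C_p\sum\|d_t\|_{L^p}^2$, for martingale differences $d_t$. It gives $D_t=O_*(t^{-1/2})$ for $t\geq n$.

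For $t<n$ we have $D_t=D_n$, and $\sum_{t<n}\xi_tz_t=O_*(\sqrt n)$. So these rounds contribute $O_*(1)$ to (18). All sums below run over $n\le t\le T$.

*The linear term.* First, $\sum\xi_t^2\|g_t\|^2/t=kL'+O_*(1)$. Next, for either $f_t=z_t$ or $f_t=g_t$, (15) gives
$$\sum\xi_tf_t^\top D_t=\alpha\sum\frac{\xi_t^2f_t^\top g_t}t+\sum_s\frac\alpha s\xi_sg_s^\top\sum_{t<s}\xi_tf_t+\frac{\alpha}{\sqrt T}\chi^\top\sum\xi_tf_t.\tag{19}$$
The middle term is a martingale with increments $O_*(s^{-1/2})$, so it is $O_*(\sqrt L)$. The last term is $O_*(1)$. In particular,
$$\sum\xi_tg_t^\top D_t=\alpha kL'+O_*(\sqrt L).$$

*The quadratic term.* Sum the identity
$$t\|D_{t+1}\|^2-(t-1)\|D_t\|^2=\|D_t\|^2-2\alpha\xi_tg_t^\top D_t+\frac{\alpha^2}t\xi_t^2\|g_t\|^2.$$
The left side telescopes to $O_*(1)$. Hence $\sum\|D_t\|^2=\alpha^2kL'+O_*(\sqrt L)$.

The variables $(g_t^\top D_{t+1})^2-\|D_{t+1}\|^2$ are martingale differences in reversed time, of size $O_*(1/t)$. Replacing $D_{t+1}$ by $D_t$ changes each of them by $O_*(t^{-3/2})$. Therefore,
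$$\sum(g_t^\top D_t)^2=\alpha^2kL'+O_*(\sqrt L).$$

*Conclusion.* Both $D_t$ and $g_t$ lie in $u^\perp$, and $\Pi z_t=g_t$ whenever $z_t=z_t[u]$. The summands of $\sum(z_t^\top D_t)^2$ and of $\sum\xi_t^2z_t^\top g_t/t$ are $\widetilde O(1/t)$, and remain so with $g_t$ in place of $z_t$. By Lemma 7(iii), this replacement changes the two sums by $\widetilde O(n^{-1/4})$. Substituting in (18) and (19), we obtain, w.o.p.,
$$\Lambda\le\frac k2L+\frac{\alpha^2k}2L'-\alpha kL'+O_*(\sqrt L)=\Big(\frac{k(\alpha-1)^2}2+o(1)\Big)L+O_*(\sqrt L).$$
Since $c'>k(\alpha-1)^2/2$, Markov's inequality with arbitrarily high moments completes the proof. ∎

## References

[1] H. Park and M. K. S. Faradonbeh. Worst-case performance of greedy policies in bandits with imperfect context observations. arXiv:2204.04773, 2022.

[2] H. Park and M. K. S. Faradonbeh. Thompson sampling in partially observable contextual bandits. arXiv:2402.10289, 2024.

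[3] H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

[4] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

[5] S.-J. Kim and M. Oh. Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. *NeurIPS*, 2024.

[6] P. Singhvi, Y. Zou, and A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.

[7] L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

[8] D. Simchi-Levi, Z. Zheng, and F. Zhu. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341, 2023.

[9] R. Bongole, A. Zamani, T. J. Oechtering, and M. Skoglund. Risk level dependent minimax quantile lower bounds for interactive statistical decision making. arXiv:2510.05808, 2025.

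[10] B. Hassibi, A. H. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 1996.

[11] B. Hassibi and T. Kailath. $H^\infty$ bounds for least-squares estimators. *IEEE Transactions on Automatic Control*, 2001.

[12] W. Bryc and A. Dembo. Large deviations for quadratic functionals of Gaussian processes. *Journal of Theoretical Probability*, 1997.

[13] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.

[14] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[15] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

[16] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 1955.
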